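# Estimating Adaptive Connectivity Scores at the Optimal Rate for Every Conditioning Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for an estimator of conditional dependence are of two kinds: 1) consistency, and 2) rates of convergence. For Adaptive Conditional Mutual Information (ACMI), the connectivity score of the SNACS pruning algorithm, the available guarantee is consistency under bounded support and Hölder densities. We improve it in both directions. First, we prove almost sure convergence of a linear-time hash-based estimator without bounded support, smoothness, or a joint density. Second, when the conditional density of $(X,Y)$ given $Z$ is Hölder of any order and may vanish, we determine the minimax risk up to constants *for every distribution of $Z$ on a cube*. The risk is $N^{-1/2}+S/(N\ln N)$, where $S$ is an explicit count of dyadic cells. One estimator attains it without knowing the distribution of $Z$ or the smoothness. This estimator keeps the almost sure convergence, and it is asymptotically normal when the second term is negligible.

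## I. Introduction

Information-based pruning removes a connection when two filters are nearly independent given the other filters of a layer [1], [2]. The conditioning variable is difficult to model. It has many coordinates, it may lie on a small subset of its ambient space, and rectified activations give it atoms.

Ganesh, Blanchard, Corso and Yasaei Sekeh [1] score connections by ACMI. Their Theorem 1 states that a hash-based estimator converges almost surely under three assumptions: **(A1)** bounded supports, **(A2)** a bounded weight $\varphi$, and **(A3)** Hölder marginal, joint and conditional densities. The theorem gives no rate, and its proof treats the expectation of the estimator. This leaves open how much of (A1) and (A3) is needed, and how accurately ACMI can be estimated.

The contributions of this paper are as follows.

- We prove almost sure convergence and exponential concentration, with (A1) and (A3) replaced by the single condition $P_{YZ}\ll P_Y\otimes P_Z$ (Theorem 1).
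- We construct an estimator whose error adapts to the smoothness and to an arbitrary law of $Z$ on a cube, with no positivity assumption (Theorem 2).
- For weights bounded away from zero, we prove a matching lower bound for each individual law of $Z$, including the logarithmic factor (Theorem 3).

## II. Related Works

We discuss three groups of estimators and indicate the ideas taken from each.

### A. Graph- and Hash-based Estimators

Yasaei Sekeh and Hero [3] study geometric mutual information, whose conditional form is ACMI with $\varphi=1$. Their spanning-tree rates concern the unconditional measure, smoothness at most one, and densities bounded below. Noshad, Zeng and Hero [4] introduced the hashing estimator on which [1] builds. They state a parametric rate for unconditional mutual information when the densities have as many derivatives as dimensions. Consistent estimators of Shannon conditional mutual information for mixed variables appear in [5], [6]. Our resampling inside a bucket is a variant of the nearest-neighbour bootstrap used in [2].

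### B. Plug-in and Influence-Function Estimators

Singh and Póczos [7] prove exponential concentration for plug-in estimators. Kandasamy et al. [8] obtain the error $N^{-1/2}+N^{-2s/(2s+d)}$ for smooth functionals, including conditional ones, when a joint density exists and is bounded below. We use their cross-fitted first-order correction. Truncated products of multiresolution projections appear in Robins et al. [9].

### C. Polynomial Approximation

Polynomial approximation and moment matching are the standard tools for nonsmooth functionals [10], [11]. The closest work is Han, Jiao, Weissman and Wu [12]. They find the minimax rate for differential entropy on Lipschitz balls of smoothness $s\le2$. For Hölder balls they prove a lower bound of the form (7) below. ACMI is not a sum of entropies, and in our setting the reference measure is unknown and may be singular. We know of no published minimax rate for ACMI in this setting.

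We also use adaptive dyadic partitions [13], likelihood bounds on finite nets [14], barycentric spanners [15], the exchangeability bound for leverage scores [16], and Lepski's method with intervals [17]. Adaptation to the local dimension of a design is known in regression [18].

## III. Algorithm and Component Description

We fix notation and outline the algorithm. We then describe its components and state their guarantees.

### A. Notation

- $W_t=(X_t,Y_t,Z_t)$, $t\le N$: i.i.d. samples from a Borel law $P$. We put $m=d_X+d_Y$ and $d=m+d_Z$, where $d_X,d_Y,d_Z\ge1$.
- $\varphi$: a known bounded nonnegative Borel weight, scaled so that $\varphi\le1$.
- $\Lambda=\ln N$ and $\tau=\Lambda/N$.
- $\Sigma(s,L)$: the functions on the unit cube whose derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$.
- $\mathcal P(\mu,s,L)$: the laws on $[0,1]^d$ under which $Z\sim\mu$ and $(X,Y)$ has a conditional Lebesgue density $f(x,y,z)$ given $Z=z$, with $0\le f\in\Sigma(s,L)$. Here $\mu$ is any probability measure on $[0,1]^{d_Z}$.
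- For such a law, $\alpha=\int f\,dy$, $\beta=\int f\,dx$, $q=\alpha\beta$, and $\lambda=\mathrm{Leb}\otimes\mu$.

Of the smoothness conditions in (A3), this class keeps only the one on the conditional density, taken on the whole cube.

### B. Algorithm

Fix $0<s_0\le s_1$ and $L$. The estimator $\widehat I$ is computed as follows. Appendix C gives the exact definitions.

> **Algorithm 1.** Start from the value $0$. For each $s\in\{s_0+i/\Lambda: i\ge0\}\cap[s_0,s_1]$, in decreasing order:
>
> 1. Build a dyadic partition from the observed $Z$'s.
> 2. Fit positive piecewise polynomials to $f$, $\alpha$ and $\beta$.
> 3. Estimate the linear part of ACMI by a sample mean.
> 4. Estimate the remainder by a polynomial in weighted local regressions.
> 5. Form an interval around the sum of these estimates, and project the current value onto it.
>
> Finally, project onto $[\widehat I^H-1/\Lambda,\ \widehat I^H+1/\Lambda]$, where $\widehat I^H$ is the estimator (2) with $\epsilon=N^{-1/(2d)}$. If a sample lies outside the unit cube, simply return $\widehat I^H$.

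### C. Adaptive Conditional Mutual Information

**Definition**: As in [1], let $g(t)=(t-1)^2/(2(t+1))$. Write
$$\Psi(p,q)=q\,g(p/q)=\frac{(p-q)^2}{2(p+q)},$$
extended continuously to $p,q\ge0$. Let $Q=P_ZP_{X|Z}P_{Y|Z}$ and $\theta=dQ/d(P+Q)$. The ACMI is
$$I_\varphi=\int\varphi\,\Psi(1-\theta,\theta)\,d(P+Q)=\int\varphi\left(\tfrac12-2\theta\right)dP+\tfrac12\int\varphi\,dQ.\tag{1}$$
When $P\ll Q$, this equals $\mathbb E_Q[\varphi\, g(dP/dQ)]$, the definition in [1].

**Hash-based Estimator of ACMI**: Hash each coordinate by $x\mapsto\lfloor(x+b)/\epsilon\rfloor$, with any offset $b$. Store the keys, so that distinct buckets are never merged. Let $N_{ijk},N_{ik},N_{jk},N_k$ be the joint and marginal bucket counts. If $W_t$ falls in bucket $(i,j,k)$, put
$$\theta_t=\frac{N_{ik}N_{jk}}{N_{ijk}N_k+N_{ik}N_{jk}}.$$
Independently for each $t$, draw $t'$ uniformly from the indices in the $Z$-bucket of $t$. Define
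$$\widehat I^H=\frac1N\sum_{t=1}^N\left[\varphi(W_t)\left(\tfrac12-2\theta_t\right)+\tfrac12\varphi(X_t,Y_{t'},Z_t)\right].\tag{2}$$

**Theorem 1.** *Assume* **(B)**: $P_{YZ}\ll P_Y\otimes P_Z$. *If $\epsilon\to0$ and $N\epsilon^d\to\infty$, then*
$$\widehat I^H\longrightarrow I_\varphi\quad a.s.$$
*Moreover, for every law, every $\epsilon$ and every $\delta>0$,*
$$\Pr\left(|\widehat I^H-\mathbb E\widehat I^H|>\delta\right)\le4e^{-N\delta^2/162}.$$

The proof is in Appendix B.

Condition (B) holds whenever $(Y,Z)$ has a density with respect to a product of $\sigma$-finite measures, so it covers the laws in [1]. It places no condition on $X$, which may be a deterministic function of $(Y,Z)$.

The condition cannot simply be deleted. If $Z$ is uniform on $[0,1]$, $X=Y=2Z$ and $\varphi=1$, then $I_\varphi=0$. However, the cell ratio $\theta_\epsilon$ of Appendix B is at most $1/3$ outside the two boundary $Z$-buckets. Hence $\liminf\mathbb E\widehat I^H\ge1/3$.

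**Implementation**: Computing (2) takes $O(dN)$ expected time and $2N$ evaluations of $\varphi$. Its second term corrects an omission in [1], where the sum runs only over occupied cells. For $\varphi=1$, that sum is smaller than (2) by
$$\frac12\sum_{N_{ijk}=0}\frac{N_{ik}N_{jk}}{NN_k}.$$
This difference need not vanish, since an open set can have $P$-measure zero and positive $Q$-measure. Algorithm 1 is a theoretical construction, and we do not claim linear run-time for it.

### D. Effective Number of Cells

Call a dyadic cube $B\subset[0,1]^{d_Z}$ of side $h_B$ *heavy* if $\mu(B)h_B^{s+m}\ge\tau$. The cubes of each side are taken to partition $[0,1]^{d_Z}$. Define
$$S_N(\mu,s)=\sum_{B\text{ heavy}}h_B^{-m}.\tag{3}$$

With $\omega=\varphi\,(\frac12-2(1-\theta)^2)$, the influence function of ACMI, before centering, is
$$\xi=\varphi\left(\tfrac12-2\theta^2\right)+\int\omega\beta\,dy+\int\omega\alpha\,dx-\iint\omega\alpha\beta\,dx\,dy.\tag{4}$$
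We have $|\xi|\le6$, and $\mathbb E\xi(W_1)=I_\varphi$ by (8) below.

**Theorem 2.** *The estimator $\widehat I$ converges to $I_\varphi$ almost surely under* (B). *There are $C,c,N_0>0$, depending only on $d,s_0,s_1,L$, such that for all $N\ge N_0$, all $\mu$, all $s\in[s_0,s_1]$ and all $P\in\mathcal P(\mu,s,L)$,*
$$\mathbb E\left|\widehat I-\frac1N\sum_{t=1}^N\xi(W_t)\right|\le C\left(\frac{S_N(\mu,s)}{N\ln N}+N^{-1/2-c}\right).\tag{5}$$
*In particular, if $S_N(\mu,s)=o(\sqrt N\ln N)$, then $\sqrt N(\widehat I-I_\varphi)$ converges in law to $\mathcal N(0,\operatorname{Var}\xi)$.*

**Theorem 3.** *Let $s>0$, $\varphi\ge\varphi_0>0$ and $L\ge L_0(s,d)$. For every $\mu$ and all $N\ge N_0$,*
$$\inf_{\widetilde I}\ \sup_{P\in\mathcal P(\mu,s,L)}\mathbb E|\widetilde I-I_\varphi|\ \asymp\ \frac1{\sqrt N}+\frac{S_N(\mu,s)}{N\ln N}.\tag{6}$$
*The infimum includes estimators that know $\mu$. The constants and $N_0$ depend only on $s,d,L,\varphi_0$.*

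The proofs are in Appendices C and D.

## IV. Evaluation of the Rate

**Regular sets**: Suppose that balls of radius $r\le1$ centered on the support of $\mu$ have mass $\asymp r^k$. This includes the uniform law ($k=d_Z$), volume measure on a compact smooth $k$-manifold, and finite supports ($k=0$).

There are $\asymp h^{-k}$ cubes of side $h$ with mass $\asymp h^k$, and no cube has mass of larger order. With $d'=m+k$, we get $S_N\asymp\tau^{-d'/(s+d')}$. The minimax risk is therefore of order
$$N^{-1/2}+N^{-\frac{s}{s+d'}}(\ln N)^{-\frac{s+2d'}{s+d'}}.\tag{7}$$
The parametric rate is attainable exactly when $s\ge d_X+d_Y+k$. Asymptotic normality holds throughout that range, including its endpoint. By Lemma 1, the uniform law is a worst case up to constants.

**Inhomogeneous laws**: Let $Z\in[0,1]$ have independent binary digits, each equal to one with probability $p\in(0,1)$. Let $t\in(0,1)$ solve
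$$p^t+(1-p)^t=2^{(s+m)t-m}.$$
The quantity $h_B^{-m}(\mu(B)h_B^{s+m})^t$ is additive under splitting, so it sums to one over the maximal non-heavy intervals. On these intervals $\mu(B)h_B^{s+m}\asymp\tau$. Summing over their ancestors gives $S_N\asymp\tau^{-t}$. The risk is of order
$$N^{-1/2}+N^{-(1-t)}(\ln N)^{-(1+t)}.$$
All these laws have the same support, but the exponent $t$ varies with $p$.

## V. Conclusion

ACMI can be estimated consistently in linear time under one absolute continuity condition. For Hölder conditional densities, the single number (3) determines the best possible accuracy for every conditioning distribution on a cube. Attaining that accuracy in linear time, and testing its effect on pruning, are left for future work.

## Appendix A. Bounds on ACMI and on the Cell Count

In Appendices A and C, $N$ is large and the constants $C,c>0$ depend only on $d,s_0,s_1,L$. Let $D$ be the dimension of the space of polynomials of degree at most $\lceil s_1\rceil$ in $d$ variables.

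Expanding the square shows that, for every $t\in[0,1]$,
$$\Psi(p,q)=\left(\tfrac12-2t^2\right)p+\left(\tfrac12-2(1-t)^2\right)q+2e_t(p,q)^2,\qquad e_t(p,q)=\frac{(1-t)q-tp}{\sqrt{p+q}}.\tag{8}$$
Differentiation shows that $e_t$ is $3$-Lipschitz as a function of $\sqrt q$.

**Lemma 1.** *For every $\mu$,*
$$c\,\tau^{-m/(s+d)}\le S_N(\mu,s)\le C\tau^{-d/(s+d)}.$$
*If $s-1/\Lambda\le s'\le s$, then $S_N(\mu,s')\le CS_N(\mu,s)$.*

*Proof.* At most $\min(h^{-d_Z},h^{s+m}/\tau)$ cubes of side $h$ are heavy. Summing over $h$ gives the upper bound. If $h^{s+d}\ge\tau$, some cube of side $h$ is heavy, which gives the lower bound.

A cube that is heavy for $s'$ has side at least $1/N$, so $\mu(B)h_B^{s+m}\ge\tau/e$. Since $m\ge2$, its parent is heavy for $s$. The unit cube is heavy for both. ∎

Fix a dyadic $h_0\asymp N^{-1/(d(s_1+d))}$. By Lemma 1,
$$h_0^{-d}=o(S_N(\mu,s))\quad\text{uniformly in }\mu\text{ and }s.\tag{9}$$

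**Lemma 2.** *Let $\rho,q,\sigma>0$, $a\ge1$, $K\ge2$, and*
$$G(u)=\frac{q^2(u-\rho)^2}{(\rho+q)^2(u+q)}.$$
*There is a polynomial $\Pi$, with $\Pi(\rho+\sigma t)=\sum_{k=2}^K\gamma_kt^k$, such that*
$$\sum_k|\gamma_k|\le C^K\frac{\sigma^2}\rho,\qquad|\Pi(u)-G(u)|\le\frac{Ca^2\sigma^2}{K^2\rho}$$
*whenever $0\le u\le D\rho$ and $|u-\rho|\le a\sigma$.*

*Proof.* Let $U=\rho+a\sigma$, and let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $K-1$. Set
$$\Pi(u)=G(u)\left(1-\frac{\mathrm{Ch}(1-2u/U)}{\mathrm{Ch}(1+2q/U)}\right).$$
The bracket vanishes at $u=-q$, so $\Pi$ is a polynomial of degree $K$. Since $\mathrm{Ch}(1+x)\ge1+(K-1)^2x$ for $x\ge0$, on $[0,U]$ we have
$$|\Pi-G|\le\frac{GU}{2(K-1)^2q}\le\frac{(u-\rho)^2(\rho+a\sigma)}{2(K-1)^2\rho^2}.$$
The error bound follows from $(u-\rho)^2\le\min(a^2\sigma^2,Da\rho\sigma)$.

For $0\le t\le1$ we have $|\Pi(\rho+\sigma t)|\le2G(\rho+\sigma t)\le2\sigma^2/\rho$. Expand this polynomial in shifted Chebyshev polynomials. Each expansion coefficient is at most $4\sigma^2/\rho$ in absolute value. The absolute monomial coefficients of the $k$th shifted polynomial sum to at most $6^k$. ∎

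## Appendix B. Proof of Theorem 1

Let $A(w)$ be the grid cell containing $w$, and let $k=dP_{YZ}/d(P_Y\otimes P_Z)$. Obtain $k_\epsilon$ by averaging $k(y,\cdot)$ over each $Z$-bucket under $P_Z$. Define
$$Q_\epsilon(dx,dy,dz)=k_\epsilon(y,z)\,P_Y(dy)\,P_{XZ}(dx,dz),\qquad\theta_\epsilon=\frac{Q_\epsilon(A)}{P(A)+Q_\epsilon(A)}\ \text{ on each cell }A.$$
Here $Q_\epsilon(A)$ is the product of the $XZ$- and $YZ$-bucket probabilities divided by the $Z$-bucket probability. This description also defines $\theta_\epsilon$ without (B).

**Step 1 Bias due to sampling:** Put
$$\kappa_N=\mathbb E\min\{1,(NP(A(W_1)))^{-1/2}\}.$$
For all $R,T>0$,
$$\Pr\big(NP(A(W_1))\le T\big)\le\Pr(\|W_1\|_\infty>R)+T(2R/\epsilon+2)^d/N.$$
Hence $\kappa_N\to0$.

Given $W_1$, each of its four counts has law $1+\mathrm{Bin}(N-1,p)$ for some $p\ge P(A(W_1))$. The ratio $U$ of this count to $Np$ satisfies $\mathbb E|U-1|\le2(Np)^{-1/2}$ when $Np\ge1$.

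The logits of $\theta_1$ and $\theta_\epsilon(W_1)$ differ by a signed sum of the four values of $\ln U$. Since $\min(1,|\ln U|)\le2|U-1|$, we obtain
$$\mathbb E|\theta_1-\theta_\epsilon(W_1)|\le C\kappa_N.$$

Now condition on $W_1$, on all $Z$-bucket labels, and on a drawn index $1'\ne1$. Then $Y_{1'}$ has law $k_\epsilon(\cdot,Z_1)P_Y$. Therefore
$$\left|\mathbb E\varphi(X_1,Y_{1'},Z_1)-\int\varphi\,dQ_\epsilon\right|\le\Pr(1'=1)\le\kappa_N.$$

**Step 2 Bias due to binning:** Let $\theta'\in[0,1]$ be constant on cells. On each cell,
$$P(A)|\theta_\epsilon-\theta'|\le|(1-\theta')Q_\epsilon(A)-\theta'P(A)|\le|Q_\epsilon(A)-Q(A)|+\int_A|\theta-\theta'|\,d(P+Q).$$
Together with (1) and Step 1, this gives
$$|\mathbb E\widehat I^H-I_\varphi|\le C\left(\kappa_N+\|k_\epsilon-k\|_{L^1(P_Y\otimes P_Z)}+\inf_{\theta'}\|\theta-\theta'\|_{L^1(P+Q)}\right).\tag{10}$$
Bounded uniformly continuous functions are dense in both $L^1$ spaces, and averaging over buckets is a contraction. Hence the last two terms tend to zero.

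**Step 3 Concentration:** Consider inserting one point into a sample. For each of the four counts, if its old value is $n\ge1$, its logarithm changes by at most $1/n$ at $n$ old points. The logistic function is $\frac14$-Lipschitz, so the old $\theta_t$ change by at most $1$ in total. Including the new term, $\sum_t\varphi(W_t)(\frac12-2\theta_t)$ changes by at most $7/2$.

Given the data, a $Z$-bucket with $n$ points contributes $n^{-1}\sum_{t,u}\varphi(X_t,Y_u,Z_t)$ to the mean of the resampled sum. Insertion changes this by at most $2$.

Replacing one sample therefore changes $\mathbb E[\widehat I^H\mid\text{data}]$ by at most $9/N$. Apply McDiarmid's inequality to this conditional mean and Hoeffding's inequality to the resampling, each at level $\delta/2$. This gives the stated tail bound.

**Step 4 Combine results:** The bias tends to zero by (10), and the tail bound is summable in $N$. The Borel–Cantelli lemma completes the proof. ∎

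We also need a uniform version of (10). Let $P\in\mathcal P(\mu,s,L)$ with $s\in[s_0,s_1]$, and put $\gamma=\min(s_0,1)$. By Cauchy–Schwarz,
$$\kappa_N\le\sum_A\sqrt{P(A)/N}\le C(N\epsilon^d)^{-1/2}.$$
The functions $f,q,\beta$ vary by at most $C\epsilon^\gamma$ on a cell. This bounds the second term of (10). It also bounds the third: take $\theta'$ to be the value of $q/(f+q)$ at one point of each cell, with $0/0=0$, and use
$$|\theta-\theta'|(f+q)=|(1-\theta')q-\theta'f|.$$
For $\epsilon=N^{-1/(2d)}$ we conclude that
$$|\mathbb E\widehat I^H-I_\varphi|\le N^{-c}.\tag{11}$$

## Appendix C. Proof of Theorem 2

Almost sure convergence follows from Theorem 1 and $|\widehat I-\widehat I^H|\le1/\Lambda$. It remains to prove (5).

In Steps 1–6, $s$ is any grid value not exceeding the true smoothness. A *local polynomial* is a polynomial of degree at most $\lceil s_1\rceil$. On a cube of side $h$, each of $f,\alpha,\beta$ is within $Ch^s$ of a local polynomial.

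Let $K=\lfloor\kappa\Lambda\rfloor$ and $J=C_JK$. We choose the integer $C_J$ large in Step 5, and then take $\kappa\in(0,1]$ small. No constant raised to the power $K$ depends on $\kappa$.

Split the sample into halves. From one half, take three parts of size $\lfloor N/8\rfloor$ and $2K$ blocks of size $n=\lfloor N/(16K)\rfloor$, all disjoint. "With high probability" means outside an event of probability at most $CN^{-3}$.

We use the following form of the Chernoff bound. An average of $r$ i.i.d. variables in $[0,b]$ with mean $a$ lies in
$$[\,a/2-Cb\Lambda/r,\ 2a+Cb\Lambda/r\,]\tag{12}$$
with high probability, simultaneously for polynomially many such averages.

**Step 1 Partition:** Let $\mu_1$ be the empirical law of $Z$ in the first part. Start from all dyadic cubes of side $h_0$, and split a cube whenever $\mu_1(B)h_B^{s+m}\ge C_1\tau$. All resulting sides exceed $1/N$.

For each final cube $B$, tile $[0,1]^m\times B$ by *cells* of side $h=h_B\le h_0$. Let $M$ be $\tau$ times the number of cells. Lemma 1 applied to $\mu_1$ shows that always $M\le N^{-c}$.

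For $C_1$ large, (12) shows that with high probability every split cube is heavy, and every final cube has $\mu(B)h_B^{s+m}\le C\tau$. Using (9), we then have
$$h^s\lambda(A)\le C\tau\ \text{ for every cell }A,\qquad M\le C\tau S_N(\mu,s).\tag{13}$$
Condition on such a partition.

**Step 2 Pilot estimates:** On a cell $A$ of side $h$, consider the local polynomials with values in $[h^s,C_0]$. Take an $h^s$-net of this set in the supremum norm, of size at most $N^C$. For $C_0$ large, the net contains some $f^*$ with $f\le f^*\le f+Ch^s$.

Write $v=(x,y)$. Summing over the second part, define
$$\ell(u)=\sum_t\left[1_A(W_t)\ln u(W_t)-\int(1_Au)(v,Z_t)\,dv\right],\qquad H_A^2(u,u')=\int_A(\sqrt u-\sqrt{u'})^2d\lambda.$$
Given $Z_t$, the $t$th factor of $e^{(\ell(u)-\ell(f^*))/2}$ has mean at most
$$\exp\int1_A\left[f\left(\sqrt{u/f^*}-1\right)-\frac{u-f^*}2\right]dv\le e^{-a+b},$$
where
$$a=\tfrac12\int1_A(\sqrt u-\sqrt{f^*})^2dv,\qquad b=\int1_A(f^*-f)\,dv.$$
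Both $a$ and $b$ are bounded and nonnegative, so $e^{-a+b}\le1-ca+Cb$. Average over $Z_t$, multiply over $t$, and apply Markov's inequality and a union bound. With high probability, for every cell and every $u$ in its net,
$$\ell(u)-\ell(f^*)\le-cNH_A^2(u,f^*)+C\big(\Lambda+Nh^s\lambda(A)\big).\tag{14}$$

By (13) and (14), the set $\mathcal C=\{u:\ell(u)\ge\max\ell-C_2\Lambda\}$ contains $f^*$ when $C_2$ is large. All its members satisfy $H_A^2(u,f^*)\le C\tau$.

Choose from $\mathcal C$ a basis of its span with maximal absolute determinant. By Cramer's rule, every member of $\mathcal C$ has coordinates in $[-1,1]$ in this basis. Let $\rho$ be the average of the basis elements. Then $f^*\le D\rho$, and $H_A^2(\rho,f^*)\le C\tau$ by convexity. Since $H_A^2(f,f^*)\le Ch^s\lambda(A)$, the function $\chi=(f-\rho)^2/\rho$ satisfies
$$h^s\le\rho\le C_0,\qquad f\le D\rho,\qquad\chi\le C,\qquad\int_A\chi\,d\lambda\le C\tau.\tag{15}$$

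To estimate $\alpha$, tile each $[0,1]^{d_X}\times B$ by cubes of side $2^{-j}h_B$, where $2^j\asymp h_0^{-1/(2d)}$. Since $d_Y\ge1$, there are at most $2^{jd}h_0M/\tau$ such cubes. Let $\hat\alpha$ maximize the analogous likelihood on each. Define $\hat\beta$ in the same way, and put $\hat q=\hat\alpha\hat\beta$.

Summing the analogue of (14) bounds the squared Hellinger errors of $\hat\alpha$ and $\hat\beta$ by $C(h_0^{1/2}+2^{-js})M$. All these functions are bounded. Thus, with high probability and with norms in $L^2(\lambda)$,
$$\|\hat\alpha-\alpha\|^2+\|\hat\beta-\beta\|^2+\|\sqrt{\hat q}-\sqrt q\|^2\le N^{-c}M.\tag{16}$$
Condition on pilots satisfying (15) and (16).

**Step 3 Linear part:** Put $\hat\theta=\hat q/(\rho+\hat q)$. Define the bounded function $\hat\xi$ by (4), using $\hat\theta,\hat\alpha,\hat\beta$. Let
$$G=e_{\hat\theta}(f,\hat q)^2=\frac{\hat q^2(f-\rho)^2}{(\rho+\hat q)^2(f+\hat q)}\le\chi,\qquad T=2\int\varphi G\,d\lambda.$$
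We have $\|e_{\hat\theta}(f,\hat q)\|^2\le CM$ by (15), and $\|e_{\hat\theta}(f,q)-e_{\hat\theta}(f,\hat q)\|^2\le9N^{-c}M$ by (16). Also,
$$q-(\alpha\hat\beta+\hat\alpha\beta-\hat\alpha\hat\beta)=(\alpha-\hat\alpha)(\beta-\hat\beta).$$
Applying (8) with $t=\hat\theta$, and then Cauchy–Schwarz, gives
$$\left|I_\varphi-\int\hat\xi\,dP-T\right|\le N^{-c}M.\tag{17}$$

Further,
$$\int(f+q)(\hat\theta-\theta)^2d\lambda=\|e_{\hat\theta}(f,q)\|^2\le CM.$$
Comparing the four terms of (4) and using (16) gives $\int|\hat\xi-\xi|\,dP\le C\sqrt M$. Since both functions are bounded,
$$\int(\hat\xi-\xi)^2dP\le N^{-c}.\tag{18}$$

**Step 4 Weighted local regressions:** Let $\lambda_\nu$ be Lebesgue measure times the empirical law of $Z$ in block $\nu$. Define $\hat\lambda$ in the same way from the third part. Since $\int1_A\chi\,dv\le Ch_0$, (12) gives, with high probability,
$$\int_A\chi\,d\lambda_\nu\le C\tau,\qquad\int_A\chi\,d\hat\lambda\le C\tau\qquad\text{for all }A,\nu.\tag{19}$$

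Fix a block $\nu$ and a point $w$ in a cell of side $h$. For $0\le l\le J$, let $A_l$ be the dyadic subcube of side $2^{-l}h$ containing $w$. Let $\pi$ be the vector of the $D$ monomials, and set
$$\Gamma(z)=\int\frac{1_{A_l}\pi\pi^\top}{\rho}(v,z)\,dv,\qquad\bar\Gamma=\frac1n\sum_{t\in\nu}\Gamma(Z_t).$$
If $\pi(w)$ is in the range of $\bar\Gamma$, use the pseudoinverse to define
$$R_l=\pi(w)^\top\bar\Gamma^+\pi(w),\qquad k_{l,w}=1_{A_l}\,\pi(w)^\top\bar\Gamma^+\pi/\rho.$$
Otherwise put $R_l=\infty$. When $R_l<\infty$, every local polynomial $u$ satisfies
$$\int k_{l,w}u\,d\lambda_\nu=u(w),\qquad\text{and}\qquad\int k_{l,w}^2\rho\,d\lambda_\nu=R_l.\tag{20}$$

Define
$$\sigma_\nu(w)^2=\sum_{l=0}^J2^{-ls}R_l\left(h^s\lambda_\nu(A_l)+2^{-ld}\tau\right).$$
At each $w$, *select* the $K$ blocks with the smallest $\sigma_\nu(w)$, breaking ties by index. Let $\sigma(w)$ be the largest selected value. Then $\sigma^2\le K^{-1}\sum_\nu\sigma_\nu^2$. Put $\psi=\min(\sigma^2/\rho,K^2)$. We claim that every cell satisfies
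$$\mathbb E\int_A\psi\,d\hat\lambda=\mathbb E\int_A\psi\,d\lambda\le C\tau.\tag{21}$$

The equality holds by independence of the third part. For the inequality, fix a block and a subcube $A_l$. Add an independent $Z_0\sim\mu$ to the block, and define
$$a_0=\operatorname{tr}\left[\Gamma(Z_0)\big(n\bar\Gamma+\Gamma(Z_0)\big)^+\right].$$
The $n+1$ analogous traces sum to at most $D$. Exchangeability gives
$$\mathbb Ea_0\le\frac D{n+1},\qquad\mathbb E[a_0\lambda_\nu(A_l)]\le\frac{2D\lambda(A_l)}{n+1}.$$
For the second bound, first increase $\lambda_\nu(A_l)$ by including $Z_0$, which makes it symmetric in the $n+1$ points.

If $a_0\le1/2$, then $n\bar\Gamma\succeq\frac12(n\bar\Gamma+\Gamma(Z_0))$. The two matrices then have the same range, and
$$\int(1_{A_l}R_l/\rho)(v,Z_0)\,dv\le2na_0.$$
Call a point *exceptional* if $a_0>1/2$ there for some block and level. Summing over subcubes and levels bounds the contribution of the other points to (21) by
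$$C\sum_l2^{-ls}(h^s\lambda(A)+\tau)\le C\tau.$$
By Markov's inequality, the exceptional points of $A$ have expected $\lambda$-measure at most $CK2^{Jd}h^m/n$. Their contribution is at most $CK^42^{Jd}h_0/N$, which is below $\tau$ for small $\kappa$. This proves (21).

**Step 5 Bias of the remainder:** Condition on the $Z$'s in the blocks and in the third part, and assume (19). Let $\sigma(w)<\infty$. For a selected block, put
$$\hat f_l=\frac1n\sum_{t\in\nu}k_{l,w}(W_t),\qquad f_l=\mathbb E\hat f_l=\int k_{l,w}f\,d\lambda_\nu.$$
By (20) and $\rho\ge h^s$,
$$1\le\int|k_{l,w}|\,d\lambda_\nu\le\left(R_l\lambda_\nu(A_l)/h^s\right)^{1/2}.$$
Approximating $f$ on $A_l$ by a local polynomial therefore gives
$$|f_l-f(w)|\le C2^{-ls}\left(R_lh^s\lambda_\nu(A_l)\right)^{1/2}\le C2^{-ls/2}\sigma.$$
Since $\rho$ is a local polynomial, (19) and (20) give $|f_0-\rho(w)|\le C\sqrt{R_0\tau}\le C\sigma$. Hence $|f-\rho|\le C_3\sigma$ at $w$, with $C_3\ge1$.

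Set $f_{-1}=\hat f_{-1}=\rho(w)$ and $f_{J+1}=f(w)$. Define
$$t_l=\frac{f_l-f_{l-1}}\sigma\quad(0\le l\le J+1),\qquad\hat t_l=\frac{\hat f_l-\hat f_{l-1}}\sigma\quad(0\le l\le J).$$
In every selected block, $\sum_lt_l=(f-\rho)/\sigma$. Since $f\le D\rho$ and $n\tau\ge c$,
$$|t_l|\le C2^{-ls/2},\qquad\frac1{n\sigma^2}\int k_{l,w}^2f\,d\lambda_\nu\le C2^{l(d+s)},\qquad\mathbb E\hat t_l^2\le C2^{l(d+s)}.\tag{22}$$

Apply Lemma 2 with $\rho(w),\hat q(w),\sigma(w)$ and $a=C_3$. Number the selected blocks $1,\dots,K$, and set
$$\widehat G(w)=\sum_{k=2}^K\gamma_k\sum_{l_1+\dots+l_k\le J}\ \prod_{i=1}^k\hat t_{l_i}^{(i)}.$$
The blocks are independent. Thus the mean of the inner sum differs from $((f-\rho)/\sigma)^k$ by at most
$$\sum_{l_1+\dots+l_k>J}\prod_i|t_{l_i}^{(i)}|\le2^{-Js/4}\Big(\sum_{l\ge0}C2^{-ls/4}\Big)^k\le C^K2^{-Js/4}.$$
For $C_J$ large, Lemma 2 now yields
$$|\mathbb E\widehat G-G|\le\frac{C\sigma^2}{K^2\rho}.$$

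Let $\mathcal W$ consist of the points with $\psi<K^2$ that lie in cells with $\int_A\psi\,d\hat\lambda\le K^2\tau$. Define
$$\widehat T=2\int_{\mathcal W}\varphi\,\widehat G\,d\hat\lambda.$$
Where $\psi=K^2$, we have $G\le C=C\psi/K^2$. In an omitted cell, (19) gives $\int_AG\,d\hat\lambda\le C\tau\le CK^{-2}\int_A\psi\,d\hat\lambda$. Consequently,
$$\left|\mathbb E\widehat T-2\int\varphi G\,d\hat\lambda\right|\le\frac C{K^2}\int\psi\,d\hat\lambda.\tag{23}$$

**Step 6 Variance of the remainder:** Keep the conditioning of Step 5. With all blocks except $\nu$ fixed, $\widehat T$ is a constant plus $n^{-1}\sum_{t\in\nu}\sum_AF_A(W_t)$, where
$$F_A=\int_{A\cap\mathcal W}\sum_{l\le J}c_l(w)\frac{k_{l,w}}{\sigma(w)}\,d\hat\lambda(w).$$
The integrand is taken to be zero where $\nu$ is not selected. The coefficients $c_l(w)$ depend on the other blocks.

Each inner sum in $\widehat G$ has at most $2^{J+K}$ terms, with total level at most $J$. Hence (22) and Lemma 2 give $(\mathbb Ec_l(w)^2)^{1/2}\le C^K\psi(w)$.

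The functions $F_A$ have disjoint supports. Apply the Efron–Stein inequality over blocks, followed by Minkowski's inequality and (22):
$$\operatorname{Var}\widehat T\le\sum_\nu\sum_A\frac1n\,\mathbb E\int F_A^2f\,d\lambda_\nu\le C^K\sum_A\left(\int_{A\cap\mathcal W}\psi\,d\hat\lambda\right)^2\le C^KK^4M\tau.$$
Since $M\le N^{-c}$, this is at most $N^{-1-c}$ for small $\kappa$.

Finally, over the randomness of the third part, $2\int\varphi G\,d\hat\lambda$ has mean $T$ and variance at most $CM/N$.

**Step 7 Combine results:** Perform the construction on each half of the sample. Let $\widetilde I_s$ be the average over $t\le N$ of $\hat\xi(W_t)+\widehat T$, using the construction from the half not containing $t$. Clip this average to $[-6,6]$.

Let $\hat r_s$ be the sum over both halves of the observable quantity
$$C_4K^{-2}\left(M+\int\psi\,d\hat\lambda\right).$$
The interval used in Algorithm 1 is $[\widetilde I_s-\hat r_s,\widetilde I_s+\hat r_s]$.

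Put $I^*=N^{-1}\sum_t\xi(W_t)$ and $\zeta_s=(|\widetilde I_s-I^*|-\hat r_s)_+$. For $C_4$ large, $\hat r_s$ covers the errors in (17) and (23). The remaining fluctuations are bounded by (18) and Step 6. Both $\zeta_s$ and $\hat r_s$ are bounded, so the failure events contribute $O(N^{-3})$. Using also (13) and (21), we obtain
$$\mathbb E\zeta_s^2\le CN^{-1-c},\qquad\mathbb E\hat r_s\le C\frac{S_N(\mu,s)}{N\Lambda}.\tag{24}$$

Now let $s$ be the true smoothness, and let $s'$ be the largest grid value not exceeding it. Just after the projection for $s'$, the current value is within $2\hat r_{s'}+\zeta_{s'}$ of $I^*$. Projecting a point $x$ onto an interval $\mathcal J$ leaves it within $\max(|x-I^*|,\operatorname{dist}(I^*,\mathcal J))$ of $I^*$. Therefore
$$|\widehat I-I^*|\le2\hat r_{s'}+\sum_{s''\le s'}\zeta_{s''}+\left(|\widehat I^H-I^*|-1/\Lambda\right)_+.$$
The last term has mean $O(1/N)$, by (11), Theorem 1 and Hoeffding's inequality. The grid has $O(\Lambda)$ points. Thus (24) and Lemma 1 give (5). The central limit theorem for $I^*$ gives the last assertion. ∎

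## Appendix D. Proof of Theorem 3

Take $s_0=s_1=s$. The upper bound follows from (5) and $|\xi|\le6$. For the lower bound, write $S=S_N(\mu,s)$. Constants may now depend on $\varphi_0$.

**Step 1 Separated heavy cubes:** Go through the heavy cubes of side at most $h_0$ in order of increasing side. Keep $B$ if its concentric dilation $5B$ misses the corresponding dilations of all cubes already kept.

A kept cube excludes at most $C$ cubes of each equal or larger side. Their total weight in (3) is at most $Ch_B^{-m}$. Cubes of side greater than $h_0$ have total weight $O(h_0^{-d})$. By (9),
$$\sum_{B\text{ kept}}h_B^{-m}\asymp S.$$

If $B$ is kept, then $3B$ contains no heavy cube $B'$ of side $h_B/2$. Indeed, $5B'\subset5B$, so either $B'$ or the cube that excluded it would exclude $B$. Hence
$$\tau\le\mu(B)h_B^{s+m}\le\mu(3B)h_B^{s+m}\le C\tau.\tag{25}$$

**Step 2 Two priors:** Now let $K=\lceil C_5\Lambda\rceil$ with $C_5$ large, and put $n_i=1+i^2$ for $0\le i\le K$. Define
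$$\eta=\delta_0-\sum_{i=0}^Kl_i\delta_{n_i},\qquad l_i=\prod_{j\ne i}\frac{n_j}{n_j-n_i}.$$
By Lagrange interpolation, $\eta$ annihilates polynomials of degree at most $K$. Since $\prod_{j\ge1}(1+j^{-2})<4$, we have $|l_0|\le4$ and
$$|l_i|\le\frac4{i^2}\cdot\frac{2(K!)^2}{(K-i)!(K+i)!}\le\frac8{i^2}\qquad(i\ge1).$$
Thus $\eta=c'(\nu_1-\nu_0)$, where $0<c'<10$ and $\nu_0,\nu_1$ are probability measures on $[0,n_K]$.

For $b>0$, the interpolation error of $b/(b+u)$ at the nodes $n_i$ is
$$\frac b{b+u}\prod_i\frac{n_i-u}{n_i+b}.$$
Evaluating at $u=0$ gives, for $a\ge0$,
$$\int\frac2{2+au}\,d\eta(u)=\prod_i\frac{an_i}{2+an_i}\ge0.\tag{26}$$
For $a=1$, this product is bounded below by an absolute constant.

**Step 3 A family with fixed marginals:** For each kept $B$, let $\omega_B(z)\in[0,1]$ be a rescaled smooth bump, equal to one on $B$ and supported inside $3B$. Let $a_0$ be a smooth density on $[0,1]$ that vanishes on $[0,\frac14]$ and is at least one on $[\frac12,\frac34]$. Set
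$$\kappa(z)=4\sum_Bh_B^s\omega_B(z),\qquad\alpha=\kappa+(1-\kappa)a_0(x_1),\qquad\beta=\frac1{4n_K}+\left(1-\frac1{4n_K}\right)a_0(y_1).$$

For each kept $B$, tile $\{v\in[0,1]^m:x_1,y_1\le\frac14\}$ by cubes of side $h_B$. Index the pairs consisting of $B$ and a tile by $j$. There are $\asymp S$ such pairs.

Let $b_j(v)\in[0,1]$ be a rescaled smooth bump supported inside the tile and equal to one on its middle half. Let $u_X,u_Y$ be the vectors of length $1/2$ in the directions $x_1,y_1$. Define
$$\Delta_j=h_B^s\omega_B(z)\big[b_j(v)-b_j(v-u_X)-b_j(v-u_Y)+b_j(v-u_X-u_Y)\big],$$
$$f_\vartheta=\alpha\beta+\sum_j\frac{\vartheta_j}{n_K}\Delta_j,\qquad\vartheta_j\in[0,n_K].$$

Each $\Delta_j$ integrates to zero in $x$ and in $y$. Hence $q=\alpha\beta$ for every $\vartheta$. On the original tile, with $z\in3B$, we have
$$q=h_B^s\omega_B/n_K,\qquad\Delta_j=n_Kqb_j.$$
On the three translates, $q\ge4|\Delta_j|$ for large $N$. Thus $f_\vartheta$ is a conditional density.

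The $\Delta_j$ have disjoint supports, as do the $\omega_B$, so $f_\vartheta\in\Sigma(s,L_0)$ for some $L_0(s,d)$. By (25), $\int|\Delta_j|\,d\lambda\le C\tau$.

**Step 4 Separation of ACMI:** We have $I_\varphi=\sum_jF_j(\vartheta_j)$, where
$$F_j(u)=\int\varphi\,\Psi(q+u\Delta_j/n_K,q)\,d\lambda\in[0,C\tau].$$
Use the identity
$$\Psi(q+y,q)=\frac y2-q+q\,\frac{2q}{2q+y}.$$
The measure $\eta$ annihilates the affine part. By (25) and (26), the original tile contributes at least $c\tau/K^2$ to $\int F_j\,d\eta$.

On the translates, expand the last term in powers of $y/(2q)$, which is at most $1/8$ in absolute value. The terms of degree at most $K$ are annihilated, leaving $O(8^{-K}\tau)$.

Draw the $\vartheta_j$ independently, all from $\nu_0$ or all from $\nu_1$. The two means of $I_\varphi$ differ by at least $cS\tau/K^2$. Each standard deviation is at most $C\tau\sqrt S$. This is of smaller order, because $S\ge N^c$ by Lemma 1.

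**Step 5 Distance between the mixtures:** Fix all coordinates except $\vartheta_j$. Let $f_*$ be the density with $\vartheta_j=n_K$, and write $f_\vartheta=f_*-u\Delta_j$ with $u\in[0,1]$. Since $f_*\ge|\Delta_j|$,
$$a:=\int\frac{\Delta_j^2}{f_*}\,d\lambda\le C\tau.$$
Under $f_*$, the $N$-sample likelihood ratios for $u$ and $u'$ have inner product $(1+uu'a)^N$. The first $K$ moments of $u$ agree under the two priors. The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$\sum_{k>K}\frac{(Na)^k}{k!}\le N^{-8}$$
for $C_5$ large.

Change the prior one coordinate at a time. There are at most $N$ coordinates, so the two full mixtures have total variation distance at most $N^{-3}$.

**Step 6 Combine results:** Given an estimator, threshold it halfway between the two means of Step 4. By Step 5, this test errs with probability at least $1/2-o(1)$ under one prior. Chebyshev's inequality then shows that the worst-case risk is at least
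$$c\,\frac{S\tau}{K^2}\asymp\frac S{N\ln N}.$$

For the parametric term, take $f_t=1+tb$, where $b=\cos(2\pi x_1)\cos(2\pi y_1)$ and $t\in[\frac14,\frac12]$. Here $q=1$, and
$$\frac{dI_\varphi}{dt}=\int\varphi\,\frac{b^2t(4+tb)}{2(2+tb)^2}\,d\lambda\ge c.$$
Parameters at distance $N^{-1/2}$ have bounded $N$-sample Kullback–Leibler divergence. Le Cam's two-point method gives the lower bound $cN^{-1/2}$. The two lower bounds together prove (6). ∎
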